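# Subtree Extractive Summarization with Word Pairs: Approximation Thresholds under Bounded Word Repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how well a summary made of dependency subtrees can be optimized when its score rewards words that occur together. Suppose that every sentence fits within the length limit, has depth at most $h$, and contains each scored word in at most $m\ge2$ nodes. Unless P = NP, the best polynomial-time approximation factor is $\Theta(\min\{h,\log m\})$ when single words are scored. It is $\Theta(\min\{h,\log m\}\log m\log t)$ when sets of up to $t$ words are scored, provided that $2\le t\le 2^{m^\eta}$ for an absolute constant $\eta>0$. In particular, word pairs on trees of unrestricted depth have threshold $\Theta(\log^2m)$. If every sentence fits and no scored word is repeated within a sentence, the ratio $\frac12(1-e^{-1})$ is attainable for all $t$, although the score is not submodular.

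## 1 Introduction

Morita et al. (2013) perform sentence extraction and compression together by selecting rooted subtrees of dependency trees. Their greedy algorithm repeatedly calls a local search for the subtree with the most gain per character, and it has approximation ratio $\frac12(1-e^{-1})$.

Two decisions in that work are justified only briefly. First, the relevance model it adopts (Morita et al., 2011) also scores *pairs* of words in a sentence. The pairs are dropped, because the union of two subtrees can contain a pair that neither contains, and this destroys submodularity. Second, the local search takes time exponential in the number of repeated word types. This is defended on the ground that one word seldom has many tokens in a sentence. However, that observation bounds how often a word is repeated. It does not bound how many words are repeated.

We therefore ask: **if each word occurs at most $m$ times per sentence, what does it cost to put the word pairs back?** To our knowledge, this has not been studied. We answer it up to constant factors, assuming that each sentence fits within the length limit. We also treat sets of more than two words.

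The answer links the two decisions. Without repetition, the pairs can be restored with the original guarantee. With repetition, they multiply the best achievable factor by $\Theta(\log m)$, even when every sentence is a star. Depth and the size of the scored sets cause two further losses, and all three losses multiply. The algorithms are deterministic, and the lower bounds assume only P ≠ NP.

## 2 Related Work

Sakaue et al. (2018) gave a greedy method for compressive summarization with any monotone submodular score. Its ratio depends on the number of leaves in a sentence, and it does not cover pair scores. Qian and Liu (2013) used graph cuts on a supermodular bound of a compression objective.

The closest guarantees come from network design, where the occurrences of a word are called a *group*. Garg et al. (2000) introduced the relaxation and rounding that we build on. Our upper bound for single words is theirs. For pairs of groups, Chekuri et al. (2011) bucket the pairs by their fractional values and lose a factor logarithmic in the number of pairs. Recent work improves the ratios on general graphs, both for groups (Hajiaghayi and Yun, 2026) and for pairs of groups (Belgi and Nutov, 2026). These guarantees grow with the instance. On trees, we make the loss from bucketing depend only on $m$, and we prove that this loss is necessary.

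Halperin and Krauthgamer (2003) proved $\log^{2-\epsilon}k$ hardness for connecting all of $k$ groups in a tree, assuming that NP has no quasi-polynomial Las Vegas algorithms. Grandoni et al. (2019) sharpened this to $\log^2k/\log\log k$ under stronger assumptions. One logarithm in these bounds comes from covering all groups, and the rest comes from depth. We obtain the loss from depth up to a constant factor, as a function of the group size and under P ≠ NP. We do not claim improved hardness in terms of $k$.

## 3 Budgeted Subtree Extraction with Nugget Scores

### 3.1 Problem Definition

A sentence is a rooted tree. Each node $v$ carries a set of words and has a positive integer cost $c(v)$, its number of characters. A *valid subtree* contains the root and the parent of each of its other nodes. A summary $S$ consists of at most one valid subtree per sentence, with total cost at most $L$.

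The input lists *nuggets*. A nugget $p$ is a nonempty set of words with a rational weight $q(p)\ge0$. A subtree *covers* $p$ if it contains every word of $p$. Let $count_S(p)$ be the number of subtrees in $S$ that cover $p$. For a rational damping rate $d\in[0,1]$, with $d^0=1$, we maximize

$$f(S)=\sum_p q(p)\sum_{i=0}^{count_S(p)-1}d^i. \tag{1}$$

The objective of Morita et al. (2013) is the case of one-word nuggets. Their length reward $\gamma(c(S)-|S|)$ is obtained by giving each node a private word of weight $\gamma c(v)$, or $\gamma(c(v)-1)$ at a root.

We use three parameters:

- Each word that belongs to a nugget is carried by at most $m$ nodes of any one sentence. It may occur in any number of sentences.
- Each root-to-leaf path has at most $h$ edges.
- Each nugget has at most $t$ words.

Logarithms are binary. For $m\ge2$ and $h\ge1$, put

$$\Phi(m,h,t)=\begin{cases}\min\{h,\log m\}&\text{if }t=1,\\ \min\{h,\log m\}\cdot\log m\cdot\log t&\text{if }t\ge2.\end{cases}$$

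The *maximal density subtree* (MDS) problem concerns one sentence. It asks for a valid subtree $R$ maximizing $g(R)/c(R)$, where $g(R)$ is the total weight of the nuggets that $R$ covers.

### 3.2 Greedy Algorithm

An optimal summary uses one subtree per sentence. The algorithm can therefore ignore the nuggets that arise only when subtrees are merged.

For a collection $G$ of valid subtrees, let $n_G(p)$ be the number of sentences in which some *single* member of $G$ covers $p$. Define $F(G)$ by (1) with $n_G$ in place of $count_S$. The gain in $F$ from adding a subtree $R$ of sentence $s$ is the total weight of the nuggets covered by $R$ under the weights

$$q_{G,s}(p)=\begin{cases}0&\text{if a member of }G\text{ from }s\text{ covers }p,\\ q(p)\,d^{\,n_G(p)}&\text{otherwise.}\end{cases} \tag{2}$$

Maximizing gain per cost within a sentence is thus an MDS problem. Let $merge(G)$ be the summary obtained by uniting the members of $G$ within each sentence.

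**Algorithm 1** Greedy subtree extraction with nuggets.

1. Set $G\leftarrow\emptyset$.
2. Run the local search on each sentence with weights (2). Let $R$ be the densest result.
3. If $R$ has zero gain, return $merge(G)$.
4. If $c(R)+\sum_{R'\in G}c(R')>L$, return the better of $merge(G)$ and $\{R\}$.
5. Add $R$ to $G$ and go to line 2.

**Theorem 1** *Suppose that every sentence costs at most $L$, and that the local search attains at least $\alpha>0$ times the maximal density. Then Algorithm 1 makes polynomially many calls and has approximation ratio $\frac12(1-e^{-\alpha})$. If every sentence costs at most $\epsilon L$, it also has ratio $1-e^{-\alpha(1-\epsilon)}$.*

**Proof.** See appendix. Once $F$ is defined, the analysis is the usual one (Khuller et al., 1999; Cellinese et al., 2018).

### 3.3 Relation with Dense Subgraphs

The assumption on sentence length matters. Given a graph, form a star with one leaf per vertex and one two-word nugget per edge. With unit costs and $L=k+1$, the problem is densest $k$-subgraph, and $m=h=1$. Without the assumption, a guarantee depending only on $m,h,t$ would give a constant-factor approximation for densest $k$-subgraph.

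## 4 Local Search for Maximal Density Subtree

### 4.1 Relaxation

Let $T_v$ consist of $v$ and its descendants. We use nonnegative variables $x_v$ for nodes, $y_{w,v}$ for occurrences of a word $w$ at $v$, and $z_p$ for nuggets. Write $y_w=\sum_vy_{w,v}$. We maximize $\sum_pq(p)z_p$ subject to

$$\sum_vc(v)x_v=1,\qquad x_v\le x_{parent(v)},\qquad \sum_{u\in T_v}y_{w,u}\le x_v,\qquad z_p\le y_w\ \ (w\in p). \tag{3}$$

The procedure $Round(x)$ of Garg et al. (2000) applies to a vector that is 1 at the root and nonincreasing downward. It keeps the edge above each node $v$ independently with probability $x_v/x_{parent(v)}$, taking $0/0=0$. It returns the component of the root, which contains $v$ with probability $x_v$.

### 4.2 Rounding at Several Scales

Rounding each word with probability about $z_p$ may cover a pair with probability only about $z_p^2$. We therefore magnify the solution by $1/\theta$ for various $\theta$, and discard nodes that are too small to matter at that scale:

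$$x^\theta_v=\begin{cases}\min\{1,x_v/\theta\}&\text{if }x_v\ge\theta/(2m),\\0&\text{otherwise.}\end{cases}$$

Because of the cutoff, each node has a fractional value at only $O(\log 2m)$ dyadic scales. Put $K=1+\min\{h,\lceil\log m\rceil\}$ and $N=2K\lceil\log 2t\rceil$.

**Algorithm 2** Local search.

1. Solve (3), and rescale all variables so that $x_{root}=1$.
2. Take as candidates the sets $\{v:x_v\ge\theta\}$ for $0<\theta\le1$.
3. If $t=1$, add $Round(x)$.
4. If $t\ge2$, add the union of $N$ independent runs of $Round(x^\theta)$ for each $\theta=1,\frac12,\frac14,\ldots$. Stop after the first $\theta$ that is at most every positive $z_p$.
5. Return the densest candidate.

The random choices are fixed by conditional expectations, as described in the appendix.

**Theorem 2** *Algorithm 2 runs in deterministic polynomial time and attains at least $\alpha$ times the maximal density, where $\alpha\ge1/m$. For $m\ge2$ and $h\ge1$, we also have $\alpha=\Omega(1/\Phi(m,h,t))$.*

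**Proof.** See appendix.

## 5 Hard Instances

All instances below are constructed from one 3SAT formula. We use two known gap reductions.

**Matching** (Petrank, 1994). There are constants $\Delta\ge2$ and $\delta\in(0,1)$ for which the formula reduces to a family of triples on $3n$ elements, with each element in at most $\Delta$ triples. If the formula is satisfiable, there are $n$ disjoint triples. Otherwise there are at most $(1-\delta)n$.

**Label cover** (Raz, 1998; Feige, 1998). There is a constant $C\ge1$ such that, for each fixed $s\in(0,\frac12]$, the formula reduces to a biregular bipartite graph on $U\cup U'$ with a map $\pi_e:\Sigma\to\Sigma$ on each edge and $|\Sigma|\le s^{-C}$. Labels $\sigma,\tau$ satisfy $e=(u,u')$ if $\pi_e(\sigma)=\tau$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most a fraction $s$ of the edges.

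A *test* is a rooted forest with positive rational costs, together with a random tuple $(A_1,\ldots,A_k)$ of node sets. A *selection* is a possibly empty set of nodes closed under taking parents. It *passes* if it meets every $A_i$. The test has *gap* $\mathcal G$ if:

- when the formula is satisfiable, some selection of cost at most 1 always passes;
- otherwise, every selection $R$ passes with probability at most $c(R)/\mathcal G$.

We build the instance in three steps, one for each factor of $\Phi$.

**Step 1: depth.** Let $\Gamma_1$ be one node of cost 1, whose random set is that node. The tree $\Gamma_j$ has a root of cost 1. Below it, each triple has a copy of $\Gamma_{j-1}$ with costs divided by $n$. To draw the random set, choose a uniform element. Then draw sets independently in the copies whose triples contain that element, and take their union. The tree has $j$ levels, and the set has at most $\Delta^{j-1}$ nodes.

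Recursively drawn groups go back to Halperin and Krauthgamer (2003) and Halperin et al. (2007). Here $\Delta$ and $\delta$ remain fixed as the depth grows, which is what gives a bound tight in $m$.

**Step 2: many words.** This step adapts the set cover reduction of Lund and Yannakakis (1994). Take a test $\Gamma$ with one random set, an integer $\Lambda\ge1$, and label cover with $s=1/(16\Lambda^2)$. Make a copy of $\Gamma$ for each vertex and label. Divide its costs by $2|U|$ or $2|U'|$, according to the side of the vertex.

Draw one set $A$ from $\Gamma$. Then form $k=32^\Lambda$ sets, independently given $A$. For each, choose a uniform edge $e=(u,u')$ and a uniform subset $B\subseteq\Sigma$. Unite the copies of $A$ at $(u,\sigma)$ with $\pi_e(\sigma)\in B$ and at $(u',\tau)$ with $\tau\notin B$.

**Step 3: co-occurrence.** Take a test $\Gamma$ with $k$ sets and gap $\mathcal G$, an integer $r\ge1$, and label cover with $s=1/(8^r\max\{1,\mathcal G\})$. Make a copy of $\Gamma$ for each vertex and label, with costs divided by $|U|$ or $|U'|$. Join all the roots to a new root of cost 1. This tree is the sentence.

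For each $i=1,\ldots,r$, make the following independent choices:

- a uniform edge $e=(u,u')$;
- a set $B\subseteq\Sigma$ containing each label independently with probability $2^{-i}$;
- two tuples $(A_1,\ldots,A_k)$ and $(A'_1,\ldots,A'_k)$ from $\Gamma$.

Each outcome gives a nugget of $2k$ fresh words, with weight $2^i$ times its probability. The $\ell$-th *left* word is placed on the copies of $A_\ell$ at $(u,\sigma)$ with $\pi_e(\sigma)\in B$. The $\ell$-th *right* word is placed on the copies of $A'_\ell$ at $(u',\tau)$ with $\tau\in B$.

A correct labeling earns one unit at each of the $r$ scales. When no good labeling exists, the two halves of a nugget behave almost independently, and the earnings at the different scales are bounded by geometric series.

## 6 Results

**Theorem 3** *There are absolute constants $\kappa,\eta>0$ with the following property. Fix integers $m\ge2$, $h\ge1$ and $1\le t\le2^{m^\eta}$ such that $\kappa\Phi(m,h,t)>1$. Then MDS is NP-hard to approximate within the factor $\kappa\Phi(m,h,t)$. For every fixed $d\in[0,1]$ and $\epsilon\in(0,1]$, the same holds for maximizing (1), even if every sentence costs at most $\epsilon L$.*

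**Proof.** See appendix.

Since $1-e^{-\alpha}\ge\alpha/2$ for $\alpha\le1$, Theorems 1 and 2 match this bound up to a constant factor. Table 1 shows the two extremes of depth.

| Scored units | Constant depth | Unrestricted depth |
|---|---|---|
| Single words | $\Theta(1)$ | $\Theta(\log m)$ |
| Word pairs | $\Theta(\log m)$ | $\Theta(\log^2m)$ |
| Sets of up to $t$ words | $\Theta(\log m\log t)$ | $\Theta(\log^2m\log t)$ |

Table 1: Best polynomial-time approximation factors, assuming P ≠ NP, $m\ge2$, $2\le t\le2^{m^\eta}$, and that every sentence fits within the length limit.

For small $m$, the bound $\alpha\ge1/m$ is the more useful one. When every sentence fits, it gives ratio $\frac12(1-e^{-1/m})$ for every depth and nugget size. At $m=1$, this is the guarantee of Morita et al. (2013) with the word pairs restored.

## 7 Conclusions and Future Work

When sentences fit within the length limit, the difficulty of scoring word pairs is governed by repetition inside a sentence. We determined the resulting approximation threshold up to constant factors, jointly in repetition, depth and nugget size, for $t\le2^{m^\eta}$.

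For larger $t$, our results place the threshold only between $\Omega(m^\eta)$ and $O(m)$. The exact ratio for small $m$ also remains open. We have not evaluated the method on a corpus, so its effect on summary quality is left for future work.

## Appendix

**Proof of Theorem 1.** The weights (2) are nonnegative and do not increase as $G$ grows. Hence $F$ is monotone and submodular. Merging cannot increase cost or lose a covered nugget, so $f(merge(G))\ge F(G)$. Also $F(S)=f(S)$ for every summary $S$.

Let $S^*$ be optimal, and put $D=f(S^*)-F(G)$. The gains of the members of $S^*$ sum to at least $D$, and their costs sum to at most $L$. If $D>0$, the chosen $R$ therefore gains at least $\alpha Dc(R)/L$. By induction, once subtrees with costs summing to $b$ have been chosen, their $F$-value is at least $(1-e^{-\alpha b/L})f(S^*)$.

If the algorithm stops on line 3, then $D\le0$. If it stops on line 4, then

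$$F(G)+F(\{R\})\ge F(G\cup\{R\})\ge(1-e^{-\alpha})f(S^*),$$

and $\{R\}$ is feasible because its sentence fits. If $c(R)\le\epsilon L$, then $G$ alone has $b>(1-\epsilon)L$. Finally, each added subtree covers some nugget for the first time in its sentence, which bounds the number of iterations. □

The next lemma is the estimate of Garg et al. (2000), proved by the second-moment method for percolation on trees (Lyons, 1992).

**Lemma 1** *Let $x$ be an input to $Round$. Let $\varphi\ge0$ be supported on at most $m$ nodes, with total $\bar\varphi$ and $\varphi(T_v)\le x_v$ for all $v$. Then $Round(x)$ meets the support of $\varphi$ with probability at least $\bar\varphi/K$.*

**Proof.** Assume $\bar\varphi>0$, and let $R$ be the output. Summing over the support, put $Y=\sum_u(\varphi_u/x_u)\mathbf 1[u\in R]$. Then $\mathbb EY=\bar\varphi$. If $u\wedge v$ is the lowest common ancestor, then $\Pr[u,v\in R]=x_ux_v/x_{u\wedge v}$. Thus

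$$\mathbb EY^2\le\sum_u\varphi_u\sum_v\frac{\varphi_v}{\varphi(T_{u\wedge v})}.$$

Let $a_0\le\cdots\le a_j=\bar\varphi$ be the values $\varphi(T_v)$ along the path from $u$ to the root. The inner sum is

$$1+\sum_{i=1}^j\frac{a_i-a_{i-1}}{a_i}\le1+\min\{h,\ln(\bar\varphi/\varphi_u)\}.$$

By concavity, $\sum_u\varphi_u\ln(\bar\varphi/\varphi_u)\le\bar\varphi\ln m$. Hence $\mathbb EY^2\le K\bar\varphi$, and $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2\ge\bar\varphi/K$. □

**Proof of Theorem 2.** Let $\rho$ be the maximal density, which we may assume is positive. A valid subtree $R$ gives a solution of (3) of value $g(R)/c(R)$: assign $1/c(R)$ to its nodes, its covered nuggets, and one occurrence of each of its words. After rescaling, we therefore have $Z\ge\rho X$, where $Z=\sum_pq(p)z_p$ and $X=\sum_vc(v)x_v$. All variables are now at most 1.

*Threshold sets.* This is the rounding used for densest subgraph by Charikar (2000). For uniform $\theta\in(0,1]$, the expected cost is $X$. If $z_p>0$, every $w\in p$ has an occurrence $v$ with $x_v\ge y_{w,v}\ge z_p/m$. The expected score is thus at least $Z/m$, and some threshold set has density at least $\rho/m$.

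*The case $t=1$.* Apply Lemma 1 with $\varphi_v=y_{w,v}$. Then $Round(x)$ has expected score at least $Z/K$ and expected cost $X$.

*The case $t\ge2$.* Each $x^\theta$ is 1 at the root and nonincreasing downward. Let $R^\theta$ be the union formed on line 4.

Suppose $z_p\ge\theta$ and $w\in p$. Set $\varphi_v=y_{w,v}/y_w$ if this is at least $1/(2m)$, and $\varphi_v=0$ otherwise. Then $\bar\varphi\ge\frac12$. If $\varphi(T_v)>0$, then $x_v\ge y_w/(2m)\ge\theta/(2m)$, so

$$\varphi(T_v)\le\min\{1,x_v/y_w\}\le x_v^\theta.$$

By Lemma 1, $R^\theta$ misses $w$ with probability at most $e^{-N/(2K)}\le1/(2t)$. Define

$$g_\theta(R)=\sum_{p:\,z_p\ge\theta}q(p)\bigl(1-|\{w\in p:R\text{ misses }w\}|\bigr)\le g(R).$$

Then $\mathbb Eg_\theta(R^\theta)\ge\frac12\sum_{p:z_p\ge\theta}q(p)$. Each positive $z_p$ has a scale $\theta\in(z_p/2,z_p]$, which gives

$$\sum_\theta\theta\,\mathbb Eg_\theta(R^\theta)\ge Z/4.$$

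Next consider $\sum_\theta\theta x_v^\theta$. Scales $\theta\le x_v$ contribute at most $2x_v$. At most $2+\log m$ scales lie in $(x_v,2mx_v]$, and each contributes $x_v$. Larger scales contribute nothing. Therefore

$$\sum_\theta\theta\,\mathbb Ec(R^\theta)\le N(4+\log m)X.$$

For some $\theta$, the ratio $\rho_\theta=\mathbb Eg_\theta(R^\theta)/\mathbb Ec(R^\theta)$ is thus at least $\rho/(4N(4+\log m))$. For $m\ge2$ and $h\ge1$, this is $\Omega(\rho/\Phi)$.

*Derandomization* (compare Charikar et al., 1998). For each $\theta$, fix the edge choices one at a time, keeping the conditional expectation of $g_\theta-\rho_\theta c$ nonnegative. This requires only the probabilities of missing a given word or node. Each is a product over the runs of quantities computed bottom-up on the tree. The final subtree has density at least $\rho_\theta$. For $t=1$, use $g$ itself and a single run. The number of scales is polynomial because the solution of (3) has polynomial bit length. □

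**Lemma 2** *There is a constant $\kappa_1\in(0,1)$ such that $\Gamma_j$, with costs divided by $j$, has gap $\kappa_1j$ for every $j\ge1$.*

**Proof.** We work with the undivided costs. Given a perfect matching, select the root and recurse into the $n$ matched copies. This costs $j$ and always passes.

Now suppose the formula is unsatisfiable. Put

$$\lambda=\frac1{3\Delta},\qquad\beta=\frac{\lambda\delta}4,\qquad\kappa_1=\frac\beta4,\qquad\psi(P)=P+\lambda P^2.$$

We show by induction that a selection $R$ of $\Gamma_j$ with passing probability $P$ has $c(R)\ge\kappa_1j^2\psi(P)$. This implies the lemma. It is immediate if $R$ is empty or $j=1$.

Otherwise, let $P_i$ be the passing probability within the copy of triple $i$. Put $\mu=\frac1n\sum_iP_i$, and let $Q=\sum P_iP_{i'}$ over unordered pairs of distinct intersecting triples. Let $H\le\Delta$ be the number of copies in which $R$ meets the random set. Then $\mathbb EH=\mu$ and $\Pr[H\ge1]=P$. By independence given the chosen element, $\mathbb E\binom H2\ge Q/(3n)$. Hence

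$$\mu-P=\mathbb E\max\{H-1,0\}\ge\frac2\Delta\,\mathbb E\binom H2\ge\frac{2\lambda Q}n.$$

The theorem of Motzkin and Straus (1965) states that nonnegative vertex weights on a graph with independence number $\nu$ satisfy $\sum_iP_i^2+2\sum_{\text{edges}}P_iP_{i'}\ge(\sum_iP_i)^2/\nu$. For the intersection graph of the triples, $\nu\le(1-\delta)n$. Consequently,

$$\frac1n\sum_i\psi(P_i)\ge P+\frac\lambda n\Bigl(2Q+\sum_iP_i^2\Bigr)\ge P+\frac{\lambda\mu^2}{1-\delta}\ge\psi(P)+\beta\psi(P)^2.$$

The last step uses $\mu\ge P$ and $\psi(P)\le2P$. Write $\psi=\psi(P)$. The induction hypothesis, the unit cost of the root and the AM–GM inequality give

$$\begin{aligned}c(R)&\ge1+\kappa_1(j-1)^2(\psi+\beta\psi^2)\\&\ge\kappa_1(j-1)^2\psi+2(j-1)\sqrt{\kappa_1\beta}\,\psi\\&=\kappa_1\bigl((j-1)^2+4(j-1)\bigr)\psi\ \ge\ \kappa_1j^2\psi.\qquad\square\end{aligned}$$

**Lemma 3** *If $\Gamma$ has gap $\mathcal G$, then Step 2 produces a test with gap $\mathcal G\Lambda/2$. Set sizes grow by a factor of at most $2(16\Lambda^2)^C$, and the number of levels is unchanged.*

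**Proof.** The size and level claims follow from the construction. In the satisfiable case, use the always-passing selection of $\Gamma$ in the copies named by a perfect labeling. The cost is at most 1. For each edge and each $B$, one of the two chosen copies contributes to the random set, so the selection always passes.

In the unsatisfiable case, fix a selection $R$ and condition on $A$. For each vertex $u$, let $I_u$ list the labels in whose copies $R$ meets $A$. Let $a=\mathbb E_e(|I_u|+|I_{u'}|)$. By biregularity and the gap of $\Gamma$, we have $\mathbb E_Aa\le2c(R)/\mathcal G$.

Let $P$ be the conditional probability of meeting one of the $k$ sets, so that $R$ passes with conditional probability $P^k$. It suffices to show $P^k\le a/\Lambda$. This is trivial if $a\ge\Lambda$, so assume $a<\Lambda$.

At least half of the edges have $|I_u|+|I_{u'}|\le2\Lambda$. Among them, those with $\pi_e(I_u)\cap I_{u'}\ne\emptyset$ form at most a fraction $4\Lambda^2s=\frac14$ of all edges. Otherwise, labeling each vertex uniformly from its list would satisfy more than a fraction $s$ in expectation.

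On each remaining short-list edge, $B$ avoids $\pi_e(I_u)$ and contains $I_{u'}$ with probability at least $4^{-\Lambda}$. In that event $R$ misses the set. Thus $P\le1-4^{-\Lambda-1}$. A union bound also gives $P\le a$. Since $k-1\ge\Lambda4^{\Lambda+1}$, we obtain $P^k\le ae^{-\Lambda}\le a/\Lambda$. □

**Lemma 4** *Consider the sentence of Step 3. If the formula is satisfiable, some valid subtree has cost at most 3 and score at least $r$. Otherwise, every valid subtree $R$ has $g(R)\le4c(R)/\mathcal G$.*

**Proof.** In the satisfiable case, take the root and the always-passing selections in the copies named by a perfect labeling. A nugget of scale $i$ is covered whenever the label of $u'$ lies in $B$. This has probability $2^{-i}$, so each scale contributes at least 1.

In the unsatisfiable case, let $a_{u\sigma}$ be the cost of the part of $R$ in copy $(u,\sigma)$, measured in $\Gamma$ and divided by $\mathcal G$. Put $a_u=\sum_\sigma a_{u\sigma}$, and use the same notation on $U'$. For $e=(u,u')$, define

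$$a_e=a_u+a_{u'},\qquad o_e=\sum_\sigma a_{u\sigma}\,a_{u'\pi_e(\sigma)}.$$

Biregularity gives $\mathbb E_ea_e=(c(R)-1)/\mathcal G$.

Fix $e$ and $B$. View the parts of $R$ in the copies $(u,\sigma)$ with $\pi_e(\sigma)\in B$ as selections of $\Gamma$. All left words are present exactly when the union of these selections passes. The union is a selection whose cost is at most the sum of their costs. Hence the probability is at most $\sum_{\sigma:\pi_e(\sigma)\in B}a_{u\sigma}$.

The right words are all present with probability at most $\sum_{\tau\in B}a_{u'\tau}$, independently of the left words. Multiplying and averaging over $B$, a nugget of scale $i$ on edge $e$ is covered with probability at most

$$\min\{1,\ 4^{-i}a_e^2+2^{-i}o_e\}.$$

If $a_e\ge2^r$, the weighted sum over all scales is at most $2^{r+1}\le2a_e$. Otherwise it is at most

$$\sum_{i=1}^r\min\{2^i,\ 2^{-i}a_e^2\}+ro_e\le4a_e+ro_e,$$

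by splitting the sum at $2^i=a_e$ into two geometric series.

Now give each vertex $u$ the label $\sigma$ with probability $a_{u\sigma}/a_u$, or any label if $a_u=0$. An edge with $a_e<2^r$ is satisfied with probability at least $o_e/4^r$. Therefore $\mathbb E_e\bigl[o_e\mathbf 1[a_e<2^r]\bigr]\le4^rs$, and

$$g(R)\le\frac{4(c(R)-1)}{\mathcal G}+r4^rs\le\frac{4c(R)}{\mathcal G}.\qquad\square$$

**Proof of Theorem 3.** Put

$$\eta=\frac1{9C},\qquad r=\left\lfloor\frac{\log m}{3\log(16^C\Delta)}\right\rfloor,\qquad j=\min\{h,r\}.$$

Choose a constant $m_0$ such that $r\ge1$ and $2\cdot16^C\le m^{1/3}$ for all $m\ge m_0$. For $m<m_0$, the permitted values of $\Phi$ are bounded, so a small enough $\kappa$ makes the claim vacuous. Assume $m\ge m_0$. Then $r=\Theta(\log m)$ and $j=\Theta(\min\{h,\log m\})$.

If $t=1$, use the tree of Lemma 2 as the sentence. For each outcome of its random set, place a fresh word on that set, weighted by the probability of the outcome. Each word occurs at most $\Delta^r\le m$ times. The maximal density is at least 1 in the satisfiable case, and at most $1/(\kappa_1j)$ otherwise.

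If $t\ge64$, apply Step 2 to the test of Lemma 2 with $\Lambda=\lfloor(\log t-1)/5\rfloor$. If $2\le t<64$, skip Step 2 and put $\Lambda=1$. In both cases, $\Lambda\le m^\eta$, and the resulting gap satisfies $\mathcal G=\Omega(j\log t)$ and $\mathcal G\le2^r\Lambda$.

Now apply Step 3. The sentence has depth $j\le h$, and each nugget has at most $t$ words. The number of occurrences of any word is at most

$$\Delta^r\cdot2(16\Lambda^2)^C\cdot(16^r\Lambda)^C=2\cdot16^C\cdot(16^C\Delta)^r\cdot\Lambda^{3C}\le m.$$

By Lemma 4, the maximal densities in the two cases differ by a factor of at least $r\mathcal G/12=\Omega(\Phi)$.

For fixed parameters, every distribution above uses a bounded number of choices from ranges of polynomial size. All outcomes can thus be listed deterministically in polynomial time. The costs have a common denominator of polynomial magnitude. Multiplying them by a polynomially bounded integer makes them integers large enough to spell the words at each node, and we pad with unscored characters. Taking $\kappa$ small enough proves the claim for MDS.

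For summarization, let $c_0$ be the scaled cost bound in the satisfiable case, and let $g_0$ be the corresponding score bound. Take $M$ copies of the sentence with disjoint vocabularies, and set $L=Mc_0$. A polynomially bounded $M$ makes each sentence cost at most $\epsilon L$. No nugget can be covered twice, so $d$ has no effect. In the satisfiable case, the optimum is at least $Mg_0$. Otherwise it is at most $L$ times the maximal density. The same gap follows. □
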